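# A Short Proof of the Generalization Bound for Large Margin Semi-supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Shen (2007) bounded the Bayesian regret of their semi-supervised ψ-learning classifier, SPSI, in terms of the labeled and unlabeled sample sizes. This article proves their bound by a short, self-contained argument, which needs fewer assumptions and gives a smaller tail probability. There are two simplifications. First, chaining along increasing lower brackets produces nonnegative increments, whose lower tails are sub-Gaussian without truncation. Second, the assumptions force a constant classifier to attain the part of the rate that involves unlabeled data, so the unlabeled sample needs no empirical process theory. The second observation also exposes a limitation of the theorem: unless a constant classifier is optimal, its rate has the supervised order.

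**Keywords:** bracketing entropy, chaining, generalization, ψ-learning, unlabeled data

## 1. Introduction

A semi-supervised classifier is trained on $n_l$ labeled and $n_u$ unlabeled observations, and its theory should say how the error depends on both numbers. Margin-based methods include the transductive SVM (Vapnik, 1998), the SPSI method of Wang and Shen (2007), which builds on ψ-learning (Shen, Tseng, Zhang and Wong, 2003), and the later method of Wang, Shen and Pan (2009). Our subject is the main result on SPSI, Theorem 3 of Wang and Shen (2007).

The original proof, the only one known to us, first bounds the norms of two fitted functions through a two-sample empirical process. It then peels the unlabeled process over a doubly indexed family of sets, transfers the result from one fitted function to the other, and repeats the peeling for the labeled process. Each probabilistic stage invokes the bracketing inequality of Shen and Wong (1994), as does the related supervised theory of Shen and Wang (2007). Such inequalities are in turn usually proved by chaining with adaptive truncation; see Bass (1985), Ossiander (1987), Pollard (2002), and van de Geer and Lederer (2013).

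Our proof has three ingredients: (1) one peeling, with one index, of the labeled process; (2) substitution of a constant function into the assumption on the unlabeled loss; and (3) a comparison of SPSI with the majority vote. The norm bounds, the two-sample process, the unlabeled process and the transfer all disappear. The bracketing inequality that remains is proved here from Markov's inequality.

Several of the tools are borrowed. Peeling is standard (van de Geer, 2000). Running maxima of lower brackets, and the way their entropies are summed, appear in van de Geer and Lederer (2013, Section 6), where they are followed by truncation. The sub-Gaussian lower tail of nonnegative variables can be found in Maurer (2003). We have not seen these two devices combined to remove truncation. Rescaling the ψ-loss to recover the misclassification loss is used in Shen and Wang (2007, Lemma 1). Finally, it is well known that symmetric unlabeled losses favor putting all points in one class, which is why transductive SVMs use balancing constraints (Collobert, Sinz, Weston and Bottou, 2006; Chapelle, Sindhwani and Keerthi, 2008).

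Section 2 defines SPSI. Section 3 states the theorem and one consequence of the proof. Section 4 is a discussion, and the appendix gives the proofs.

## 2. Methodology

Let $(X_i,Y_i)_{i=1}^{n_l}$ be independent copies of $(X,Y)$ with $Y\in\{-1,1\}$, and let $(X_j)_{j=n_l+1}^{n}$, $n=n_l+n_u$, be the unlabeled sample. Let $\mathcal H$ be the reproducing kernel Hilbert space of a kernel $K$; the linear case is $K(x,x')=\langle x,x'\rangle$. The class $\mathcal F$ consists of the functions $f=\tilde f+w_{f,0}$ with $\tilde f\in\mathcal H$ and a real intercept $w_{f,0}$. Put
$$J(f)=\tfrac12\|\tilde f\|_{\mathcal H}^2,\qquad \|f\|^2=2J(f)+w_{f,0}^2 .$$

The labeled loss is $\psi(z)=2\min(1,(1-z)_+)$ and the unlabeled loss is $U(z)=2(1-|z|)_+$. For nonnegative regularizers $C=(C_1,C_2,C_3)$, SPSI returns a minimizer $(\hat f_C,\hat g_C)$ over $\mathcal F\times\mathcal F$ of
$$s(f,g)=C_1\sum_{i=1}^{n_l}\psi(Y_if(X_i))+C_2\sum_{j=n_l+1}^{n}U(g(X_j))+\frac{C_3}{2}\|f-g\|^2+J(g),\tag{1}$$
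and classifies by $\operatorname{Sign}(\hat f_C)$, with $\operatorname{Sign}(0)=1$.

Let $(f_C^*,g_C^*)$ minimize (1) with the two sums replaced by $E\psi(Yf(X))$ and $EU(g(X))$. Let $f^*$ minimize $E\psi(Yf(X))$ over $\mathcal F$. As in the original article, these minimizers are taken to exist. Any choice among several minimizers is allowed. Performance is measured by
$$GE(f)=P(Y\ne\operatorname{Sign}f(X)),\qquad e(f,f')=GE(f)-GE(f').$$

## 3. Statistical Learning Theory

This section restates the bound of Wang and Shen (2007) for the regret after tuning, $\inf_C|e(\hat f_C,f^*)|$, together with the sharper form that we prove.

### 3.1 Assumptions and Theorems

Define $\tilde U(g)=U(g(X))+\frac{C_3}{2n_uC_2}\|g-f_C^*\|^2$ and
$$V_f=\psi(Yf(X))-\psi(Yf^*(X)),\qquad V_g=\tilde U(g)-\tilde U(g_C^*).$$
Write $e_f=e(f,f^*)$, $e_g=e(g,g_C^*)$, $J^*=\max(J(f^*),1)$ and $J_0=\max(J(g_C^*),1)$. Let
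$$\mathcal F_l(k)=\{V_f:J(f)\le k\},\qquad \mathcal F_u(k)=\{U(g)-U(g_C^*):J(g)\le kJ_0\}.$$
A $w$-bracket is a set $\{v:v^l\le v\le v^u\}$ with $\|v^u-v^l\|_2\le w$, where $\|v\|_2^2=Ev^2$. The entropy $H(w,\mathcal V)$ is the logarithm of the least number of $w$-brackets covering $\mathcal V$.

Throughout, constants do not depend on the sample sizes, and probabilities are outer probabilities where necessary. The assumptions are imposed at the value $C=C^*$ defined below.

**Assumption A.** (Mean and variance) There are constants $a_1,a_2,\alpha_h>0$ and $0\le\beta_h<2$ such that, for $h=f,g$ and all $r>0$ below a constant threshold,
$$EV_h\le r\ \Longrightarrow\ |e_h|\le a_1r^{\alpha_h},\tag{2}$$
$$EV_h\le r\ \Longrightarrow\ \operatorname{Var}(V_h)\le a_2r^{\beta_h}.\tag{3}$$

Since $|e_h|\le1$ and $\operatorname{Var}(V_h)\le4$, we enlarge $a_1$ and $a_2$ so that (2) and (3) hold for all $r>0$.

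**Assumption B.** (Complexity) There are constants $a_3,a_4,a_5>0$ and numbers $\varepsilon_{n_l},\varepsilon_{n_u}>0$ with the following property. For all $k\ge2$,
$$\int_{a_4T}^{a_3^{1/2}T^{\beta_f/2}}H^{1/2}(w,\mathcal F_l(k))\,dw\le a_5n_l^{1/2}T,\tag{4}$$
where
$$T=\min\Big(1,\ \tfrac12\varepsilon_{n_l}^{2/\beta_f}+(n_lC_1)^{-1}(k/2-1)J^*\Big).$$
The same holds with $(\mathcal F_u,n_u,\varepsilon_{n_u},\beta_g,C_2,J_0)$ in place of $(\mathcal F_l,n_l,\varepsilon_{n_l},\beta_f,C_1,J^*)$. At $\beta=0$, read $\varepsilon^{2/\beta}$ as its limit when $\beta\downarrow0$.

**Assumption C.** (Norms) There is a constant $a_6>0$ with $E|f(X)|\le a_6\|f\|$ on $\mathcal F$.

Let $\delta_{n_l}=\min(\varepsilon_{n_l},1)$ and $\delta_{n_u}=\min(\varepsilon_{n_u},1)$. The original statement involves numbers $B\ge1$ and $J_l,J_u>0$, supplied by Lemma 5 of that article. Here they are arbitrary and may depend on $C$. Let $\mathcal C$ be the set of $C$ satisfying
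$$\begin{aligned}
n_lC_1&\ge2\delta_{n_l}^{-2}\max(J_l,J^*),\\
n_uC_2&\ge2\delta_{n_u}^{-2}\max\big(J_0,\ 2C_3(2B+J(f_C^*)+J(g_C^*))\big),\\
C_3&\ge a_6^2B\delta_{n_u}^{-4}.
\end{aligned}$$
Let $C^*$ minimize $|e(g_C^*,f^*)|$ over $\mathcal C$, and set
$$u_n=\max\big(\delta_{n_u}^{2\alpha_g},\ |e(g_{C^*}^*,f^*)|\big),\qquad s_n=\min\big(\delta_{n_l}^{2\alpha_f},\ u_n\big).$$

**Theorem 1** *(Finite-sample bound for SPSI) Suppose that Assumptions A–C hold and $n_l\le n_u$. There are constants $a_0,a_{10}>0$ such that*
$$P\Big(\inf_C|e(\hat f_C,f^*)|\ge a_0s_n\Big)\le4\exp\Big(-a_{10}n_l\,\delta_{n_l}^{2\max(1,2-\beta_f)}\Big).\tag{5}$$
*In particular, for any $a_7,a_{11}>0$, this probability is at most*
$$\begin{aligned}
&3.5\exp\big(-a_7n_u((n_uC_2^*)^{-1}J_0)^{\max(1,2-\beta_g)}\big)\\
&+6.5\exp\big(-a_{10}n_l((n_lC_1^*)^{-1}\min(J_l,J(f^*)))^{\max(1,2-\beta_f)}\big)\\
&+6.5\exp\big(-a_{11}n_u((n_uC_2^*)^{-1}J_u)^{\max(1,2-\beta_g)}\big).
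\end{aligned}\tag{6}$$

The bound (6) is Theorem 3 of Wang and Shen (2007). Their statement asserts the existence of the multiplier of $s_n$ and calls it $a_1$. We write $a_0$ to distinguish it from the constant in (2), which may be enlarged to equal it. The middle term of (6) alone exceeds the right side of (5), because $(n_lC_1^*)^{-1}\min(J_l,J(f^*))\le\delta_{n_l}^2$. The proof does not use Assumption C, the unlabeled half of Assumption B, (3) for $h=g$, or $n_l\le n_u$.

**Corollary 2** *Let $\kappa=\min_{y=\pm1}e(y,f^*)$ be the regret of the best constant classifier. Under the assumptions of Theorem 1, $u_n\ge\kappa/(a_1+1)$, and hence*
$$\frac{\kappa}{a_1+1}\,\delta_{n_l}^{2\alpha_f}\le s_n\le\delta_{n_l}^{2\alpha_f}.$$

**Remark:** The constant $a_{10}$ depends only on the constants in Assumption A, and also on $P(Y=1)$ if $\beta_f=0$. The constant $a_0$ depends only on the constants in Assumptions A and B and on $J^*$. The last dependence arises because we keep the original definition of $\mathcal F_l(k)$, with radius $k$. If the radius is $kJ^*$, in analogy with $\mathcal F_u(k)$, take $\mu=M\rho/J^*$ and $k=r/(M\rho)$ in Step 1 of the proof. Then $a_0$ does not depend on $J^*$.

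### 3.2 Theoretical Examples

The linear and kernel examples in Section 6.2 of Wang and Shen (2007) share one distribution. The label is the sign of a symmetric coordinate of $X$, flipped with probability $\tau<1/2$. Both constant classifiers have error $1/2$, so their regret against the Bayes rule is $1/2-\tau$.

The proof that $u_n\ge\kappa/(a_1+1)$ uses no property of $f^*$, so it applies with the Bayes rule as the reference. Thus $u_n$ cannot tend to zero in these examples while (2) holds at $C^*$ with fixed constants. The rates in $n_u$ stated for them therefore do not follow from the theorem.

## 4. Discussion

The bound of Wang and Shen (2007) is valid, but by Corollary 2 it does not certify a faster rate from unlabeled data when $\kappa>0$. This is a limitation of the assumptions, and it does not bear on the numerical performance of SPSI. On $\mathcal C$, the quadratic term of $\tilde U$ is too small to separate $g_C^*$ from other functions with low unlabeled loss.

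Dropping the intercept would not remove the difficulty. In that case the symmetry of $U$ gives, for $g=-g_C^*$ and $C\in\mathcal C$,
$$EV_g=\frac{2C_3}{n_uC_2}\langle f_C^*,g_C^*\rangle_{\mathcal H}\le\frac{2C_3}{n_uC_2}\big(J(f_C^*)+J(g_C^*)\big)\le\delta_{n_u}^2 .$$
So (2) would force $g_C^*$ and $-g_C^*$ to have nearly the same error. A theory that shows a gain from unlabeled data needs assumptions under which the labels rule out such competitors.

## Appendix A. Technical Proofs

For a function $v$ of $(x,y)$, write $\nu(v)=Ev-n_l^{-1}\sum_{i=1}^{n_l}v(X_i,Y_i)$. Lemmas 3 and 4 follow the main proof and do not depend on it.

**Proof of Theorem 1:** **Step 1** obtains the rate $\delta_{n_l}^{2\alpha_f}$. **Step 2** shows that a constant classifier has regret $O(u_n)$. **Step 3** shows that tuned SPSI does as well, up to a factor of 3.

We need only the regularizers $C=(t,n_u^{-1},1)$ with $t>0$, and write $\hat f_t$ for the corresponding $\hat f_C$. Note that $\frac12J(f)\le\frac12\|f-g\|^2+J(g)$. Comparing the minimum of (1) with $s(f,f)$ therefore gives, for every $f\in\mathcal F$,
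$$t\sum_{i=1}^{n_l}\psi(Y_i\hat f_t(X_i))+\tfrac12J(\hat f_t)\le t\sum_{i=1}^{n_l}\psi(Y_if(X_i))+J(f)+\sup_xU(f(x)).\tag{7}$$

**Step 1:** Write $\delta=\delta_{n_l}$, $\beta=\beta_f$ and $\gamma=\min(\beta,1)$. Since $EV_f\ge0$ and $|V_f|\le2$, condition (3) gives, with $b=a_2+4$,
$$EV_f\le r\ \Longrightarrow\ \|V_f\|_2^2\le br^\gamma\qquad(r>0).\tag{8}$$
Put $\rho=\delta^2$ if $\beta\le1$, and $\rho=\delta^{2(2-\beta)/\beta}$ if $\beta>1$. In both cases $\rho\ge\delta^2$. Since $(n_lC_1^*)^{-1}J^*\le\delta^2/2$, the number $T$ in (4) satisfies $0<T\le k\delta^{2/\max(1,\beta)}$ for $k>2$. Hence
$$T\le k\rho,\qquad T^{2-\beta}\le(k\rho)^{2-\gamma}.\tag{9}$$

Let $M\ge1$ be a constant to be fixed below, and define
$$\mu=M\rho,\qquad R(f)=EV_f+\mu J(f),\qquad r_0=12\mu J^*.$$
Take $t=(2n_l\mu)^{-1}$ and write $\hat f=\hat f_t$. Multiplying (7) at $f=f^*$ by $2\mu$ gives
$$R(\hat f)\le\nu(V_{\hat f})+r_0/2.$$
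If $R(\hat f)>r_0$, then $r/2<R(\hat f)\le r$ for some $r=2^jr_0$ with $j\ge1$. For this $r$,
$$\sup_{v\in\mathcal V_r}\nu(v)>r/4,\qquad\text{where }\mathcal V_r=\{V_f:R(f)\le r\}.\tag{10}$$
Since $\nu(V_f)\le4$, only $r<16$ need be considered.

To bound the probability of (10), we apply Lemma 3 with $\eta=r/144$ and $\sigma^2=br^\gamma$. The norm condition is (8), and $8\eta\le\min(r,1)\le\sigma^2$. For the entropy condition, note that $\mathcal V_r\subset\mathcal F_l(k)$ with $k=r/\mu>2$. Let $a=\max(a_4,a_5)$ and $q=\eta/(aT)$. As $k\rho=r/M$, (9) gives
$$q\ge\frac{M}{144a}\ge1,\qquad q\,a_3^{1/2}T^{\beta/2}\ge\frac{(a_3M)^{1/2}}{144a}\,r^{\gamma/2}\ge\sigma,$$
on fixing $M=\max(1,\,144a,\,(144a)^2b/a_3)$. Entropy is nonincreasing in the bracket size, so (4) implies
$$\int_\eta^\sigma H^{1/2}(w,\mathcal V_r)\,dw\le q\int_{\eta/q}^{\sigma/q}H^{1/2}(w,\mathcal F_l(k))\,dw\le qa_5n_l^{1/2}T\le\eta n_l^{1/2}.$$
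By Lemma 3 and $r\ge j\delta^2$, the event (10) has probability at most
$$2\exp\Big(-\frac{n_lr^{2-\gamma}}{144^2b}\Big)\le2e^{-j\xi},\qquad\text{where }\xi=\frac{n_l\delta^{2(2-\gamma)}}{144^2b}.$$
Summing over $j$ yields $P(R(\hat f)>r_0)\le\min(1,2/(e^\xi-1))\le3e^{-\xi}$.

Outside this event $EV_{\hat f}\le r_0$, which implies, for a constant $c_1$,
$$|e(\hat f,f^*)|\le c_1\delta^{2\alpha_f}.\tag{11}$$
Indeed, for $\beta\le1$ this is (2). For $\beta>1$, let $c_0$ be as in Lemma 4(ii). If $r_0\le c_0$, the regret is zero. Otherwise $\delta$ exceeds a positive constant, and (11) follows from $|e|\le1$.

**Step 2:** Let $C=C^*$. Choose a constant function $g$ with $|g|\ge1$ whose value is within 1 of the intercept of $f_C^*$. Then $U(g)=0$, and $\tilde U(g_C^*)\ge0$. The condition on $C_2$ in $\mathcal C$ and $B\ge1$ give
$$EV_g\le\frac{C_3}{2n_uC_2}\big(1+2J(f_C^*)\big)\le\delta_{n_u}^2.$$
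By (2), $|e(g,g_C^*)|\le a_1\delta_{n_u}^{2\alpha_g}$. With $\kappa$ as in Corollary 2, it follows that
$$\kappa\le e(g,g_C^*)+e(g_C^*,f^*)\le(a_1+1)u_n.\tag{12}$$

**Step 3:** Let $y$ be a most probable label and put $\Delta=2P(Y=y)-1$, so that $\kappa=e(y,f^*)\ge0$. By Lemma 4(i), every $f\in\mathcal F$ satisfies
$$0\le e(f,f^*)\le1-2GE(f^*)=2\kappa+\Delta.$$
If $\Delta\le\kappa$, then $\inf_C|e(\hat f_C,f^*)|\le3\kappa$ for every sample.

Suppose that $\Delta>\kappa$, and let $N$ count the labels equal to $y$. Inequality (13) below, applied to $I(Y=y)$ with $\omega=1$, gives $P(N\le n_l/2)\le\exp(-n_l\Delta^2/16)$. When $N>n_l/2$, the right side of (7) at $f\equiv y$ equals $2t(n_l-N)\le2t(N-1)$. This has two consequences.

First, for each $t$, one of the $N$ points labeled $y$ has loss at most $2(1-1/N)$. Thus $\max_{i\le n_l}y\hat f_t(X_i)\ge1/N$.

Second, $J(\hat f_t)\to0$ as $t\downarrow0$. Since $|\tilde f(x)|^2\le2J(f)K(x,x)$, we get $\max_{i\le n_l}|\hat f_t(x)-\hat f_t(X_i)|\to0$ for every $x$.

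Together these give $\operatorname{Sign}\hat f_t(x)\to y$ for every $x$. By dominated convergence, $\inf_C|e(\hat f_C,f^*)|\le\kappa$.

If $\gamma>0$, then in the case $\Delta>\kappa$ the constant $\Delta$ is bounded below in terms of Assumption A alone. Indeed, the constants $f\equiv\pm y$ have $EV_f\le2(\kappa+\Delta)\le4\Delta$, and $|V_y-V_{-y}|\equiv2$. So (8) and the triangle inequality give $b(4\Delta)^\gamma\ge1$.

Combining this step with (11) and (12), we obtain
$$\inf_C|e(\hat f_C,f^*)|\le\max(c_1,\,3a_1+3)\,s_n$$
outside an event of probability at most $3e^{-\xi}+I(\Delta>\kappa)\exp(-n_l\Delta^2/16)$. Since $\delta\le1$ and $2-\gamma=\max(1,2-\beta_f)$, this proves (5) for any $a_0>\max(c_1,3a_1+3)$. As noted after the theorem, (6) follows. ∎

**Proof of Corollary 2:** Use (12), $0\le\kappa\le1$ and $\delta_{n_l}\le1$. ∎

**Lemma 3** *(Bracketing without truncation) Let $\mathcal V$ be a class of functions with $v\ge-2$ and $\|v\|_2\le\sigma$. If $0<\eta\le\min(1,\sigma^2/8)$ and $\int_\eta^\sigma H^{1/2}(w,\mathcal V)\,dw\le\eta n_l^{1/2}$, then*
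$$P\Big(\sup_{v\in\mathcal V}\nu(v)>36\eta\Big)\le2\exp(-n_l\eta^2/\sigma^2).$$

**Proof:** Consider first one function $d$ with $\|d\|_2\le\omega$, and let $z>0$. Suppose either that $d\ge0$, or that $d\ge-2$ and $z\le\omega^2$. Then $\theta=z/(2\omega^2)$ satisfies $-\theta d\le1$. The inequality $e^u\le1+u+u^2$ for $u\le1$ gives $Ee^{\theta(Ed-d)}\le e^{\theta^2\omega^2}$. By independence and Markov's inequality,
$$P(\nu(d)\ge z)\le\exp\big(-n_lz^2/(4\omega^2)\big).\tag{13}$$

Let $w_j=2^{-j}\sigma$ and $H_j=H(w_j,\mathcal V)$. Since $\sigma\ge2\eta$, there is an $m\ge0$ with $2\eta\le w_m<4\eta$. For $j=0,\dots,m$, fix a minimal cover by $w_j$-brackets, and assign to each $v$ a bracket containing it. Let $\ell_j$ be the pointwise maximum of $-2$ and the lower ends of the brackets assigned to $v$ at levels $0,\dots,j$. Then
$$-2\le\ell_0\le\dots\le\ell_m\le v,\qquad\|v-\ell_j\|_2\le w_j.$$
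Put $d_0=\ell_0$ and $d_j=\ell_j-\ell_{j-1}$. We have $\|d_j\|_2\le2w_j$ for all $j$, and $d_j\ge0$ for $j\ge1$. As $v$ varies, $d_j$ ranges over at most $\exp(H_0+\dots+H_j)$ functions.

Set $\zeta=n_l\eta^2/\sigma^2$ and $z_j=4w_jn_l^{-1/2}\sum_{i\le j}(H_i+\zeta)^{1/2}$. Using $\sum_{j\ge i}w_j\le2w_i$ and $w_iH_i^{1/2}\le2\int_{w_{i+1}}^{w_i}H^{1/2}(w,\mathcal V)\,dw$, we find
$$\sum_{j=0}^mz_j\le\frac{8}{n_l^{1/2}}\sum_{i=0}^mw_i\big(H_i^{1/2}+\zeta^{1/2}\big)\le\frac{16}{n_l^{1/2}}\Big(\int_\eta^\sigma H^{1/2}(w,\mathcal V)\,dw+\sigma\zeta^{1/2}\Big)\le32\eta.$$
In particular $z_0\le(2w_0)^2$, so (13) applies to every $d_j$ with $\omega=2w_j$ and $z=z_j$. It gives
$$P(\nu(d_j)\ge z_j)\le\exp\big(-H_0-\dots-H_j-(j+1)\zeta\big).$$
By the union bound, $\nu(d_j)<z_j$ for all $j$ and $v$, outside an event of probability at most $\min(1,1/(e^\zeta-1))\le2e^{-\zeta}$. Off that event, since $v-\ell_m\ge0$,
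$$\nu(v)\le E(v-\ell_m)+\sum_{j=0}^m\nu(d_j)\le4\eta+32\eta.\qquad∎$$

**Lemma 4** *(Rescaling) (i) Every $f\in\mathcal F$ satisfies $GE(f^*)\le GE(f)\le1-GE(f^*)$. (ii) If Assumption A holds with $\beta_f>1$, there is a constant $c_0>0$ such that $EV_f\le c_0$ implies $e(f,f^*)=0$.*

**Proof:** (i) For both signs, $E\psi(\pm Y(tf(X)+1))\ge E\psi(Yf^*(X))\ge2GE(f^*)$. As $t\to\infty$, the left side tends to $2GE(f)$ for the plus sign and to $2(1-GE(f))$ for the minus sign.

(ii) As $t\uparrow\infty$, $V_{tf}$ decreases to $W=2I(Yf(X)\le0)-\psi(Yf^*(X))$. Hence $m=EW$ lies in $[0,EV_f]$. For $f=f^*$ we have $W\le0$ and $m=0$, so $\psi(Yf^*(X))\in\{0,2\}$ almost surely. Thus, for every $f$, $W\in\{0,\pm2\}$ almost surely. Apply (2) and (3) to $tf$, which has the same sign as $f$, and let $t\to\infty$. This gives
$$|e(f,f^*)|\le a_1m^{\alpha_f},\qquad 2m\le EW^2\le a_2m^{\beta_f}+m^2.$$
Choose $c_0>0$ with $a_2c_0^{\beta_f-1}+c_0<2$. If $m\le c_0$, the second relation forces $m=0$, and the first then gives $e(f,f^*)=0$. ∎

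## References

R. F. Bass. Law of the iterated logarithm for set-indexed partial sum processes with finite variance. *Z. Wahrsch. Verw. Gebiete*, 70:591-608, 1985.

O. Chapelle, V. Sindhwani and S. S. Keerthi. Optimization techniques for semi-supervised support vector machines. *J. Machine Learning Research*, 9:203-233, 2008.

R. Collobert, F. Sinz, J. Weston and L. Bottou. Large scale transductive SVMs. *J. Machine Learning Research*, 7:1687-1712, 2006.

A. Maurer. A bound on the deviation probability for sums of non-negative random variables. *J. Inequalities in Pure and Applied Mathematics*, 4(1), Article 15, 2003.

M. Ossiander. A central limit theorem under metric entropy with $L_2$ bracketing. *Ann. Probab.*, 15:897-919, 1987.

D. Pollard. Maximal inequalities via bracketing with adaptive truncation. *Ann. Inst. H. Poincaré Probab. Statist.*, 38:1039-1052, 2002.

X. Shen, G. C. Tseng, X. Zhang and W. H. Wong. On ψ-learning. *J. Amer. Statist. Assoc.*, 98:724-734, 2003.

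X. Shen and L. Wang. Generalization error for multi-class margin classification. *Electronic J. Statist.*, 1:307-330, 2007.

X. Shen and W. H. Wong. Convergence rate of sieve estimates. *Ann. Statist.*, 22:580-615, 1994.

S. van de Geer. *Empirical Processes in M-Estimation*. Cambridge University Press, 2000.

S. van de Geer and J. Lederer. The Bernstein-Orlicz norm and deviation inequalities. *Probab. Theory Related Fields*, 157:225-250, 2013.

V. Vapnik. *Statistical Learning Theory*. Wiley, New York, 1998.

J. Wang and X. Shen. Large margin semi-supervised learning. *J. Machine Learning Research*, 8:1867-1891, 2007.

J. Wang, X. Shen and W. Pan. On efficient large margin semisupervised learning: method and theory. *J. Machine Learning Research*, 10:719-742, 2009.
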